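# Tight rates for linear time-invariant tracking and gossip methods in distributed saddle point problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **GT-SGDA combines gradient descent ascent with gradient tracking to solve bilinearly coupled saddle point problems over weight-balanced digraphs, assuming convexity of the average cost only. We determine how far linear time-invariant updates can improve its rate when the condition number $\kappa$ is large. A centralized method needs $\Theta(\kappa)$ iterations per digit of accuracy. If the two step-sizes of GT-SGDA are replaced by linear filters with fixed memory $m$, the best worst-case cost is $\Theta(\kappa^{1+1/(4m+1)})$ iterations. With unrestricted memory it is $\Theta(\kappa\sqrt{\log\kappa})$. Both lower bounds hold for quadratic costs on one four-node digraph. We then consider all linear time-invariant gossip methods that treat the two variables alike and know the network only through its mixing factor $\lambda$. Their optimal cost is $\Theta(\kappa\log\log\kappa/\log(1/\lambda))$ communication rounds. One family of algorithms attains all three bounds and converges linearly to an error ball under stochastic gradients.**

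*Index Terms*— **Saddle point problems, gradient tracking, lower bounds, frequency-domain methods**

## I. Introduction and Related Work

Many learning and control tasks ask a network to solve
$$\min_{\mathbf x}\max_{\mathbf y}\;G(\mathbf x)+\langle\mathbf y,\overline P\mathbf x\rangle-H(\mathbf y),$$
where $G$, $H$ and $\overline P$ are averages of private data. Qureshi and Khan [1] propose **GT-SGDA** for this task and show linear convergence to an error ball for sufficiently small step-sizes. Their setting allows a directed graph and local costs that are neither convex nor quadratic. They give no explicit rate, and the bound for the deterministic version [2] grows at least like the fifth power of a condition number. We ask which rates are possible in this setting.

On a single machine, linear convergence is due to Du and Hu [3], and the optimal cost is of order $\kappa$ iterations per digit [4]. Over networks, for strongly convex-strongly concave costs with general coupling, tracking with extragradient steps costs $O(\kappa^{4/3})$ iterations [5]. When only the average is convex-concave, the best communication bound known to us is $O(\kappa\log\kappa)$ rounds, obtained on undirected graphs by repeated gossip [6]. If every local operator is strongly monotone, a different architecture achieves $O(\kappa)$ [7]. An $O(\kappa)$ bound for optimistic tracking is stated in [8], to which we return in Section VI. The lower bounds in [7], [9] are linear in $\kappa$, so they leave open whether any further loss is necessary.

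Our contributions concern linear time-invariant methods and bilinear coupling:

(i) For tracking with filters of fixed memory $m$, the optimal exponent of $\kappa$ is $1+\frac1{4m+1}$, that is, $2,\frac65,\frac{10}9,\dots$. Optimally tuned **GT-SGDA** costs $\Theta(\kappa^2)$, and one extra local vector improves on $\kappa^{4/3}$.

(ii) No filter reaches the centralized rate. The optimum over all memories is $\Theta(\kappa\sqrt{\log\kappa})$.

(iii) For gossip methods that treat $\mathbf x$ and $\mathbf y$ alike and know only the mixing factor, order $\kappa\log\log\kappa$ rounds are necessary and sufficient. The factor $\log\kappa$ in [6] can therefore be reduced here, but cannot be removed within this class.

We borrow several tools. Viewing algorithms as feedback systems follows [10]–[12], and robustness to relative gradient errors in minimization is studied in [13], [14]. Rate bounds from values that a transfer function must omit appear in [15], and counterexamples built from circular orbits appear in [16]. Our Lemma 2 is a variant of Bode's gain-phase relation [17]. The upper bounds use multipliers of Zames–Falb type [18], the homotopy argument of [19], and geometrically spaced poles as in [20].

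Section II states the problem and Section III explains the obstruction informally. Section IV defines the methods, and Section V contains the theorems and proofs. Section VI gives an example and Section VII concludes.

**Basic notation:** We write $\mathrm i=\sqrt{-1}$ and identify $\mathbb R^2$ with $\mathbb C$. Norms are Euclidean or spectral. A sequence $\mathbf z^k$ has transform $\tilde{\mathbf z}=\sum_k\mathbf z^k\zeta^{-k}$, weighted norm $\|\mathbf z\|_\rho^2=\sum_k\rho^{-2k}\|\mathbf z^k\|^2$, and difference $\Delta\mathbf z^k=\mathbf z^k-\mathbf z^{k-1}$. Throughout, $s:=\zeta-1$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, which are absolute unless stated otherwise.

## II. Problem Formulation

Node $j$ of $n$ holds $f_j(\mathbf x,\mathbf y)=g_j(\mathbf x)+\langle\mathbf y,P_j\mathbf x\rangle-h_j(\mathbf y)$. The averages of $g_j,h_j,P_j$ are $G,H,\overline P$. For $\mathbf z=(\mathbf x,\mathbf y)$, let
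$$V_j(\mathbf z)=\big(\nabla g_j(\mathbf x)+P_j^\top\mathbf y,\ \nabla h_j(\mathbf y)-P_j\mathbf x\big),\qquad V=\tfrac1n\textstyle\sum_jV_j .$$

**Assumption 1.** *The weight matrix $W$ is doubly stochastic and $\|W-W^\infty\|\le\lambda$, where $W^\infty=\frac1n\mathbf 1\mathbf 1^\top$ and $0<\lambda<1$.*

**Assumption 2.** *Each $g_j$ and $h_j$ is $1$-smooth, and $\|P_j\|\le1$. With $\mu=1/\kappa\le\frac12$, the function $H$ is $\mu$-strongly convex. The function $G$ is $\mu_x$-strongly convex for some $\mu_x\ge0$, and $\mu_xI+\overline P^\top\overline P\succeq\mu I$.*

**Assumption 3.** *At time $k$, node $j$ observes $\widehat V_j^k=V_j(\mathbf z_j^k)+\boldsymbol\nu_j^k$, where $\mathbb E\|\boldsymbol\nu_j^k\|^2\le\sigma^2$.*

Let $\mathcal P_\kappa$ be the class defined by Assumption 2. Each instance has a unique saddle point $\mathbf z^*$, because $G+H^*(\overline P\,\cdot)$ is $\mu$-strongly convex. The case $\mu_x=0$ is the setting of [1] after scaling. As in [2], the rank condition is placed on $\overline P$, since full-rank local matrices can average to zero.

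**Definition 1.** *A method has rate $\rho=1-r\in(0,1)$ on an instance if $\limsup_k\|\mathbf z_j^k-\mathbf z^*\|^{1/k}\le\rho$ at every node, for every initial point and every error sequence that is eventually zero.*

Thus $1/r$ measures the number of iterations per digit once the noise is switched off.

## III. Motivation

This section is informal, and the proofs do not use it.

*A. Tracking over a digraph adds phase lag.* Bilinear coupling makes the iterates rotate at some frequency $\theta$. With gain $\alpha$, tracking leaves a disagreement of order $\alpha\theta$, which heterogeneous costs feed back into the average. If $W$ has a nonreal eigenvalue, this can act as a phase lag of order $\alpha^2$.

*B. Phase lead costs gain.* The lag must be cancelled over about $\log\kappa$ octaves. A lead of $\alpha^2$ raises the gain, lowering $\alpha^{-2}$ by a constant per octave. Since the gain must stay bounded, $\alpha^{-2}\gtrsim\log\kappa$ at low frequencies. One pole supplies the required lead over a frequency ratio of about $\alpha^{-4}$, which explains the term $4m$.

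*C. Nonconvex local costs mix frequencies.* Another architecture might suppress disagreement at low frequencies. However, nonquadratic local terms that cancel in the average can turn slow motion into fast disagreement and back. Disagreement must then be small at most frequencies, and this forces a delay.

## IV. Algorithm development

In stacked notation, a **tracking method** is
$$\mathbf z^{k+1}=W(\mathbf z^k-\mathbf u^k),\qquad\mathbf q^{k+1}=W(\mathbf q^k+\widehat V^{k+1}-\widehat V^k),\qquad\mathbf q^0=\widehat V^0 .$$
Each node obtains the two blocks of $\mathbf u$ by passing those of $\mathbf q$ through causal real rational filters $A_x,A_y$, initially at rest. The **memory** $m$ is the degree of a common denominator of these filters, which may depend on $\kappa$ and $W$.

**GT-SGDA** is the case $m=0$, $A_x=\alpha$, $A_y=\beta$. It also averages the matrices $P_j$. That step has no effect when they are equal, and our upper bounds do not need it. Along an eigenvector of $W$ with eigenvalue $w$, the transfer function from $\widehat V$ to $\mathbf z$ in a block with filter $A$ is $-T$, where
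$$T(\zeta,w)=\frac{sA}{k_w},\qquad k_w=(\zeta/w-1)^2. \tag{1}$$

A **gossip method with $R\ge1$ rounds per iteration** keeps any finite number of registers of the same dimension as $\mathbf z_j$ at each node, and runs
$$\boldsymbol\xi^{k+1}=\mathcal A(W)\boldsymbol\xi^k+\mathcal B(W)\widehat V^k,\qquad\mathbf z^k=\mathcal C\boldsymbol\xi^k .$$
The entries of $\mathcal A,\mathcal B$ are real polynomials of degree at most $R$, and $\mathcal C$ is constant. They depend only on $\kappa$ and $\lambda$, and act identically on all coordinates. We assume that $\boldsymbol\xi^0=0$ when $\mathbf z^0=0$ and $\widehat V^0=0$. Here
$$T(\zeta,w)=-\mathcal C(\zeta-\mathcal A(w))^{-1}\mathcal B(w).$$
Memory and message size are unrestricted. Neither class covers time-varying schemes, such as restarts or extragradient methods with two distinct half-steps.

Our algorithm extrapolates the tracked gradient away from its moving averages on $m$ time scales. For parameters $\alpha,\delta\in(0,1)$, set
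$$p_l=2\cdot10^4\alpha^2\delta^{2(l-1)},\qquad c_l=\tfrac1{2m}+\tfrac12\mathbf 1_{\{l=1\}},\qquad l=1,\dots,m.$$

**Algorithm 1: GT-Ladder**

> **Require:** $\mathbf z^0$, $\ \mathbf q^0=\widehat V^0$, $\ \mathbf v_l^0=0$, and an integer $\ell\ge1$
>
> **for** $k=0,1,2,\dots$ **do**
>
> $\quad\mathbf u^k\leftarrow\alpha\big(2\mathbf q^k-\sum_lc_l\mathbf v_l^k\big)$, or $\alpha\mathbf q^k$ if $m=0$
>
> $\quad\mathbf v_l^{k+1}\leftarrow(1-p_l)\mathbf v_l^k+p_l\mathbf q^k$ for $l=1,\dots,m$
>
> $\quad\mathbf z^{k+1}\leftarrow W^\ell(\mathbf z^k-\mathbf u^k)$
>
> $\quad\mathbf q^{k+1}\leftarrow W^\ell(\mathbf q^k+\widehat V^{k+1}-\widehat V^k)$
>
> **end for**

The vectors $\mathbf v_l$ are never transmitted. For $\ell=1$ this is a tracking method with memory $m$. With registers $\mathbf z$, $\mathbf q-W^\ell\widehat V$ and $\mathbf v_l$, it is also a gossip method with $R=2\ell$.

## V. Main results and convergence analysis

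Let $W_4$ be the directed exponential network on $\mathbb Z_4$, given by $(W_4v)_j=(v_j+v_{j+1}+v_{j+2})/3$. It has $\lambda=1/3$.

**Theorem 1.** *Let $\kappa\ge42$. Suppose a tracking method with memory $m$ on $W_4$ has rate $1-r$ on all quadratic instances in $\mathcal P_\kappa$ with $\mathbf x,\mathbf y\in\mathbb R^4$ and identical $P_j$. Then*
$$1/r\ge c\,\kappa\sqrt{\log\kappa}\qquad\text{and}\qquad1/r\ge c(m)\,\kappa^{1+\frac1{4m+1}},$$
*where $c>0$ is absolute and $c(m)>0$ depends only on $m$. If $A_x=A_y$, the same bounds hold when the instances instead have identical $\mu$-strongly convex quadratic $g_j,h_j$ and possibly different $P_j$.*

**Theorem 2.** *Fix $\lambda$ and let $\kappa\ge\kappa_0(\lambda)$. Suppose a gossip method with $R$ rounds per iteration has rate $1-r$ on $\mathcal P_\kappa$ for every network satisfying Assumption 1. Then*
$$\frac Rr\ge\frac{(\kappa-1)\log\log\kappa}{144\log(1/\lambda)}.$$

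**Theorem 3.** *Let Assumptions 1–3 hold, with $\kappa$ sufficiently large in terms of $\lambda$ (and of $m$ in part (a)). **GT-Ladder** can be tuned to have rate $\rho=1-r$ with any one of the following:*

*(a) $\ell=1$, any fixed $m\ge0$, and $1/r\le C(\lambda,m)\,\kappa^{1+1/(4m+1)}$;*

*(b) $\ell=1$, $m\le\log\kappa$, and $1/r\le C(\lambda)\,\kappa\sqrt{\log\kappa}$;*

*(c) $\ell\le\log\log\kappa/\log(1/\lambda)$, $m\le\log\kappa$, and $1/r\lesssim\kappa$.*

*In each case, with $B_0^2=\frac1n\sum_j\big(\|\mathbf z_j^0-\mathbf z^*\|^2+\|V_j(\mathbf z^*)\|^2\big)$,*
$$\frac1n\sum_j\mathbb E\|\mathbf z_j^k-\mathbf z^*\|^2\le\frac{C(\lambda)}{r^2}\Big(\rho^{2k}B_0^2+\frac{\sigma^2}r\Big). \tag{2}$$

The rates match Theorems 1 and 2. We do not claim that the radius of the error ball in (2) is optimal.

### A. Two lemmas for the lower bounds

Let $\Omega=\{|\zeta|>\rho\}\cup\{\infty\}$, and define
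$$U_w=\frac{T(\cdot,w)}{1+\mu T(\cdot,w)},\qquad S=U_1,\qquad a=r\kappa .$$
Our aim is to bound $a$ from above.

**Lemma 1.** *Under the hypotheses of Theorem 1 or 2, consider an admissible quadratic instance with $V_j(0)=0$ for all $j$. Its closed-loop transfer function from oracle errors to iterates has no pole in $\Omega$. In particular, $U_w$ is analytic in $\Omega$ for each eigenvalue $w$. Moreover, $S=\kappa$ at $\zeta=1$.*

*Proof.* Start from the zero state and apply one error at time $1$. The first claim follows from the root test. For $V_j(\mathbf z)=\mu\mathbf z$, the closed-loop transfer function is $-U_w$.

Now take $V_j(\mathbf z)=\mu\mathbf z-\mathbf c$ and $\mathbf z^0=0$, and let an error cancel the first oracle answer. The iterates have transform $S\mathbf c/(\zeta-1)$ and must converge to $\kappa\mathbf c$. □

Suppose $\Psi$ is analytic with positive real part in $\Omega$ and is real on the real axis. Harnack's inequality, in the half-plane $\operatorname{Re}s>-r$ and in $\Omega$, shows that for $t\ge0$,
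$$(t+r)\,\Psi|_{s=t}\ \text{ is nondecreasing and at most }\ (2+t)\Psi(\infty). \tag{3}$$

**Lemma 2.** *If $\Psi(s)$ is analytic with positive real part for $\operatorname{Re}s>0$, then for $0<t_1<t_2$,*
$$\Big|\int_{t_1}^{t_2}\arg\Psi(t)\,\frac{dt}t\Big|\le\frac\pi2\log\frac{t_2|\Psi(t_2)|}{t_1|\Psi(t_1)|}+4 .$$

*Proof.* Let $f(\xi)=\log\Psi(e^\xi)$ for $|\operatorname{Im}\xi|<\pi/2$. Then $|\operatorname{Im}f|<\pi/2$, and the Schwarz–Pick lemma gives $|f'(\xi)|\le1/\cos(\operatorname{Im}\xi)$. Apply Cauchy's theorem on $[\log t_1,\log t_2]\times[0,h]$ and take imaginary parts:
$$\int_{t_1}^{t_2}\arg\Psi\,\frac{dt}t\ge-\frac\pi2\log\frac{t_2}{t_1}-h\log\frac{|\Psi(t_2)|}{|\Psi(t_1)|}-2\int_0^h\frac{h-\vartheta}{\cos\vartheta}\,d\vartheta .$$
As $h\to\pi/2$, the last integral tends to $\int_0^{\pi/2}u/\sin u\,du<2$. For the opposite sign, use $\overline{\Psi(\bar s)}$. □

### B. Proof of Theorem 1

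In this proof, all functions are written in the variable $s$.

*Step 1: Hard instances.* For $\chi=-1,\pm\mathrm i$, the vector $(\chi^j)_j$ is an eigenvector of $W_4$ with eigenvalue $w=\frac13,\pm\frac{\mathrm i}3$, respectively. Let $\mathbf x,\mathbf y\in\mathbb C^2$ and $\tau_x,\tau_y,\omega\in[0,\frac12]$. Set
$$g_j=\tfrac\mu2\|\mathbf x\|^2+\tau_x\operatorname{Re}(\bar x_2\chi^jx_1),\quad h_j=\tfrac\mu2\|\mathbf y\|^2+\tau_y\operatorname{Re}(\bar y_2\chi^jy_1),\quad P_j=\operatorname{diag}(\omega,0). \tag{4}$$
The cross terms average to zero, so this instance is in $\mathcal P_\kappa$.

Signals with first coordinates independent of $j$ and second coordinates proportional to $\chi^j$ form an invariant subspace. Apply errors $e_x,e_y$ to the first coordinates. Eliminating the second coordinates gives
$$Z_x\tilde x_1+\omega\tilde y_1=-\tilde e_x,\qquad Z_y\tilde y_1-\omega\tilde x_1=-\tilde e_y .$$
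By (1), in either block,
$$Z=\frac{1-\tau^2\Theta}S,\qquad S=\frac A{s+\mu A},\qquad\Theta=SU_w=\frac{A^2}{(1+\mu A/s)(k_w+\mu sA)}. \tag{5}$$

For the last assertion of the theorem, use instead
$$g_j=h_j=\tfrac\mu2\|\cdot\|^2,\qquad P_j=\begin{pmatrix}\omega&\tau_y\bar\chi^j\\ \tau_x\chi^j&0\end{pmatrix}. \tag{6}$$
When $A_x=A_y$, this gives (5) with $1+\tau^2\Theta$ in place of $1-\tau^2\Theta$. The arguments below cover both signs.

By Lemma 1 with $\omega=0$, the functions $1/Z_x$ and $1/Z_y$ are analytic in $\Omega$. For $\omega>0$, so is $1/(Z_xZ_y+\omega^2)$. Hence
$$1/(Z_xZ_y)\notin(-\infty,-4]\quad\text{in }\Omega. \tag{7}$$
Therefore $\Psi_\tau=\sqrt{4+1/(Z_xZ_y)}$ is analytic with positive real part. Write $\Psi_0=\sqrt{4+S_xS_y}$ for the case $\tau_x=\tau_y=0$.

*Step 2: The filters on the real axis.* By (3), the function $b(t)=(t+r)\Psi_0(t)$ is nondecreasing and $a\le b(t)\le4+2t$. In particular, $a\le4$ and $r\le4\mu$. Let $t_c$ be the first $t>0$ with $\Psi_0(t)=6$. Since $b(t_c)=6(t_c+a\mu)$ and $\kappa\ge42$,
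$$a/7\le t_c\le1,\qquad b(t_c)\asymp t_c .$$
On $[0,t_c]$ we have $S_xS_y\ge32$. Both factors are positive there, since they equal $\kappa$ at $0$.

We claim that $S_x,S_y\le10/t$ on $(0,t_c]$. If $A_x=A_y$, this follows from $\Psi_0\le6/t$. Otherwise use (4) with $w=\frac13$, so that $k_w=(2+3t)^2$. In either block, $\Theta$ is real and continuous for $t>0$ and vanishes at infinity. It omits $[4,\infty)$, because $1/Z$ has no pole for any $\tau\le\frac12$. Hence $\Theta<4$. Also,
$$U_w=\frac{t^2S}{k_w-\mu(k_w-t^2)S}.$$
The denominator is positive for large $t$ and cannot vanish, since $U_w$ has no pole. On $(0,t_c]$ it therefore lies in $(0,25]$. Thus $4>\Theta\ge t^2S^2/25$, proving the claim.

If $t_c\le20\mu$, then $1/r\ge\kappa^2/140$ and we are done. Otherwise let $I=[20\mu,t_c]$. Since $A=tS/(1-\mu S)$ and $\mu S\le\frac12$ on $I$,
$$0<A_x,A_y\le20,\qquad A_xA_y\asymp b^2\qquad\text{on }I. \tag{8}$$

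*Step 3: Unrestricted memory.* Take $w=\mathrm i/3$, so that $k_w=(1+3\mathrm i\zeta)^2$. On $I$ we have $\operatorname{Im}k_w\ge6$ and $|k_w+\mu tA|\le38$. Hence $|\Theta|\asymp-\operatorname{Im}\Theta\asymp A^2$ in each block.

Let $\tau_x=\tau_y$ be a small absolute constant. Since $S_xS_y\ge32$, on $I$ we have $|\Psi_\tau|\asymp\Psi_0$, the sign of $\arg\Psi_\tau$ is constant, and
$$|\arg\Psi_\tau|\gtrsim A_x^2+A_y^2\gtrsim b^2 .$$
For $[t_1,t_2]\subset I$, Lemma 2 now yields
$$b(t_1)^2\log(t_2/t_1)\lesssim1+\log\big(b(t_2)/b(t_1)\big).$$
The part of $I$ where $2^la\le b<2^{l+1}a$ thus has logarithmic length $O(4^{-l}a^{-2})$. Summing over $l\ge0$ gives
$$\log(a\kappa/140)\le\log\frac{t_c}{20\mu}\lesssim a^{-2}.$$
This implies $a\lesssim(\log\kappa)^{-1/2}$, which is the first bound.

*Step 4: Memory zero.* Let $A_x=\alpha$, $A_y=\beta$ and $\tau_x=\tau_y=0$. For $\omega=0$, the poles in $\zeta$ are $1-\alpha\mu$ and $1-\beta\mu$, so $a\le\min(\alpha,\beta)$. For $\omega=\frac12$, the product of the poles is $(1-\alpha\mu)(1-\beta\mu)+\alpha\beta/4$, which must be less than $1$. Hence $\alpha\beta<4\mu(\alpha+\beta)$, and $a\le8\mu$.

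*Step 5: Memory $m\ge1$.* Constants may now depend on $m$. The common denominator and the two numerators have at most $3m$ roots in $s$. Their moduli cut $I$ into at most $3m+1$ intervals $[t_1,t_2]$.

Fix a large $K=K(m)$, and call an interval *long* if $t_2>K^2t_1$. On a long interval, for $Kt_1\le|s|\le t_2/K$, factoring the polynomials gives
$$A_x=\gamma_xs^{d_x}(1+O(\varepsilon)),\quad A_y=\gamma_ys^{d_y}(1+O(\varepsilon)),\quad\varepsilon=\frac{t_1}{|s|}+\frac{|s|}{t_2}. \tag{9}$$
Here $d_x,d_y$ are integers, and $\gamma_x,\gamma_y>0$ by (8).

Call a long interval *flat* if $d_x+d_y=0$. By (8), (9) and the monotonicity of $b$, every interval that is not flat satisfies
$$t_2/t_1\lesssim b(t_2)^2/b(t_1)^2. \tag{10}$$
For a flat interval, let $l\in\{0,\dots,m\}$ count the roots of the denominator with modulus at most $t_1$. The numerators together have $2l$ such roots, so different flat intervals have different $l$. We show that
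$$t_2/t_1\lesssim a^{-4}\ \text{ always},\qquad t_2/t_1\lesssim a^{-3}\ \text{ if }l=0,\qquad t_2/t_1\lesssim t_c^{-1}\ \text{ if }l=m. \tag{11}$$

Take $s=e^{\mathrm i\theta}-1$ in the range of (9), with $0<\theta<\pi$. Then $s=\mathrm i|s|(1+O(\varepsilon))$. Let $M=\max(|A_x|,|A_y|)$ at this point, and assume by symmetry that $M=|A_x|$. By (8) and (9), $a\lesssim M\lesssim1$. Put $\varepsilon'=\varepsilon+\mu M/|s|$, and suppose that $\varepsilon'\le c'M^2$ for a small constant $c'$. For $w=\pm\mathrm i/3$, equation (5) gives
$$S_xS_y=-\frac{\gamma_x\gamma_y}{|s|^2}(1+O(\varepsilon')),\qquad\Theta_x=\frac{(-1)^{d_x}M^2}{-8\pm6\mathrm i}(1+O(\varepsilon')).$$

Set $\tau_y=0$, let $\tau_x$ run from $0$ to a small constant, and use both signs of $w$. The argument of $Z_xS_x$ then covers an interval $[-cM^2,cM^2]$, while its modulus stays in $[\frac12,2]$. So some choice makes $1/(Z_xZ_y)$ real and negative. Its modulus is $\gtrsim(t_2/|s|)^2\ge(\varepsilon')^{-2}$, because $\gamma_x\gamma_y\asymp b(t_2/K)^2\gtrsim t_2^2$. For small $c'$ this contradicts (7). Therefore
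$$\varepsilon+\mu M/|s|\gtrsim M^2. \tag{12}$$
Taking $|s|=\sqrt{t_1t_2}$ and using $\mu\le t_1$ proves the first bound in (11).

If $l=0$, there are no roots of modulus at most $t_1$. Then $d_x=d_y=0$, and (9) and (12) hold with $\varepsilon=|s|/t_2$. Moreover, $M\asymp M_0:=\max(\gamma_x,\gamma_y)$. The choice $|s|=\sqrt{M_0t_1t_2}$ is admissible unless $t_2/t_1\lesssim M_0^{-1}$, and it gives $\sqrt{M_0t_1/t_2}\gtrsim M_0^2$. In both cases, $t_2/t_1\lesssim M_0^{-3}\lesssim a^{-3}$.

If $l=m$, all roots have modulus at most $t_1$, and $t_2=t_c$. Now (9) holds for all $|s|\ge Kt_1$, with $d_x=d_y=0$ and $\varepsilon=t_1/|s|$. Thus $\gamma:=\sqrt{\gamma_x\gamma_y}\asymp b(t_c)\asymp t_c$, and
$$S_xS_y=\gamma^2/(s+e(s))^2,$$
where $e$ is analytic and $O(t_1)$ in this region. Unless $t_1\gtrsim\gamma$, Rouché's theorem gives a point $s=\mathrm i\gamma/2+O(t_1)$ with $S_xS_y=-4$. By (7), this point satisfies $|1+s|<1$, so $\sqrt{1+\gamma^2/4}\le1+O(t_1)$. In either case $t_1\gtrsim t_c^2$, completing the proof of (11).

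Finally, multiply (10) and (11) over all intervals. Every right-hand side is bounded below by a constant, so absent values of $l$ do no harm:
$$\frac{t_c}{20\mu}\lesssim\frac{t_c^2}{a^2}\cdot a^{-3}\cdot a^{-4(m-1)}\cdot\frac1{t_c}.$$
Hence $\kappa\lesssim a^{-(4m+1)}$, which is the second bound. □

### C. Proof of Theorem 2

Functions are now written in $\zeta$. We use the networks $W=\lambda\Pi+(1-\lambda)W^\infty$, where $\Pi$ is a cyclic shift on $n$ nodes. As $n$ varies, their nontrivial eigenvalues are $w=\lambda\chi$, for all roots of unity $\chi\ne1$. Expanding at infinity gives
$$U_w(\zeta)=\sum_{k\ge1}u_k(w)\zeta^{-k},\qquad u_k\text{ a polynomial of degree at most }Rk .$$

First take $g_j=h_j=\frac c2|\cdot|^2$ on $\mathbb C$ and $P_j=\omega$, with $c\in[\mu,1]$ and $\omega\in[-1,1]$. On the invariant subspace $y=\mathrm ix$, the operator is multiplication by $c+\mathrm i\omega$. Lemma 1 gives $1/U_w+c-\mu+\mathrm i\omega\ne0$ in $\Omega$. Consequently, for $w=1$ and $w=\lambda\chi$,
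$$\operatorname{Re}U_w>0\ \text{ wherever }|U_w|\ge2,\qquad\text{and so }\operatorname{Re}U_w>-2\text{ in }\Omega. \tag{13}$$
Applying (3) to $\Psi=S+2$ gives $r\le4\mu$, so we may assume $\rho\ge\lambda$. Define
$$\epsilon=(\log\kappa)^{-1/2},\qquad E_w=\{\theta\bmod2\pi:\ |U_w(e^{\mathrm i\theta})|\ge\epsilon\}.$$

*Case 1: Every $E_w$ with $w=\lambda\chi$ has length at most $1-\lambda$.* Seen from $|\zeta|=1/\lambda$, the set $E_w$ has harmonic measure below $\frac12$. The function $U_w/(U_w+4)$ has modulus at most $1$ on the unit circle, and at most $\epsilon$ off $E_w$. The two-constants theorem bounds it by $\sqrt\epsilon$ on $|\zeta|=1/\lambda$, so $|U_w|\le8\sqrt\epsilon$ there.

Cauchy's estimate gives $|u_k(w)|\le8\sqrt\epsilon\lambda^{-k}$, and by density this holds for all $|w|=\lambda$. The maximum principle for $u_k(w)/w^{Rk}$ on $|w|\ge\lambda$ then yields
$$|u_k(1)|\rho^{-k}\le8\sqrt\epsilon\,\lambda^{-3Rk}.$$

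Let $D=\lceil\log(1/\epsilon)/(12R\log(1/\lambda))\rceil$. In $\Omega$, the terms of $S$ with $k<D$ have total modulus at most $8(D-1)\epsilon^{1/4}$, which is at most $1$ for large $\kappa$. The remainder $S'$ therefore has $\operatorname{Re}S'>-3$ and vanishes to order $D$ at infinity. The Schwarz lemma for $S'/(S'+6)$ gives
$$\kappa-1\le|S'(1)|\le\frac{6\rho^D}{1-\rho^D}\le\frac6{rD}.$$
This is the claimed bound.

*Case 2: Some $E_w$ with $w=\lambda\chi$ has length greater than $1-\lambda$.* We first prove the following claim. For each integer $N\ge1$, and all but finitely many $\theta$ with $N\theta\in E_w$ and $|S(e^{\mathrm i\theta})|\ge2$,
$$\operatorname{Re}\big(1/S(e^{\mathrm i\theta})\big)\gtrsim\epsilon/N. \tag{14}$$

Fix a smooth function $\beta$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. For $\tau>0$ and $\gamma\in\mathbb C$, define on $\mathbb C^2$
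$$\psi(x_1,x_2)=\frac{\beta(N|x_1|-N)\,\beta(N|x_2|)}N\operatorname{Re}\Big[\bar x_2\frac{x_1^N}{|x_1|^N}\big(\tau+\gamma N(|x_1|-1)\big)\Big].$$
This is $N^{-2}$ times a function of $(N|x_1|-N,\,N\arg x_1,\,Nx_2)$ with $C^2$ norm $O(\tau+|\gamma|)$. It is supported where $\frac12\le|x_1|\le\frac32$. Hence there is an absolute $c_0\in(0,\frac18]$ such that $\psi$ is $\frac12$-smooth whenever $\tau,|\gamma|\le c_0$. Set
$$g_j(\mathbf x)=\tfrac\mu2\|\mathbf x\|^2+\psi(x_1,\bar\chi^jx_2),\qquad h_j(\mathbf y)=g_j(-\mathrm i\mathbf y),\qquad P_j=\operatorname{diag}(\omega,0).$$
The terms in $\psi$ sum to zero over $j$. For $|\omega|\le1$, the instance is therefore in $\mathcal P_\kappa$ and has $\mathbf z^*=0$.

Let $U=U_w(e^{\mathrm iN\theta})$, $\tau=c_0\min(1,1/|U|)$ and $v=-\tau U/N$. Then $c_0\epsilon/N\le|v|\le c_0/N$. Consider the orbit
$$\mathbf x_j^k=(e^{\mathrm ik\theta},\ \chi^jve^{\mathrm ikN\theta}),\qquad\mathbf y_j^k=\mathrm i\mathbf x_j^k .$$
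Along it, the $\mathbf x$-block of $V_j$ is
$$\Big(\big[\mu+\operatorname{Re}(\gamma\bar v)+\mathrm i(\tau\operatorname{Im}v+\omega)\big]e^{\mathrm ik\theta},\ \ \chi^j(\mu v+\tau/N)e^{\mathrm ikN\theta}\Big),$$
and the $\mathbf y$-block is $\mathrm i$ times this. The method's steady response to this input reproduces the second coordinate, by the choice of $v$. It reproduces the first if
$$1/S(e^{\mathrm i\theta})+\operatorname{Re}(\gamma\bar v)+\mathrm i(\tau\operatorname{Im}v+\omega)=0 .$$
By (13), $\operatorname{Re}(1/S)>0$. If $\operatorname{Re}(1/S)\le c_0^2\epsilon/N$, this equation has a solution with $|\gamma|\le c_0$ and $|\omega|\le1$.

Exclude the finitely many $\theta$ for which $e^{\mathrm i\theta}$ or $e^{\mathrm iN\theta}$ is an eigenvalue of $\mathcal A(W)$. The state along the orbit is a sum of two vectors of the form $(\zeta-\mathcal A(W))^{-1}\mathcal B(W)\mathbf c$. By the Cayley–Hamilton theorem, it is reachable from zero. Finitely many oracle errors thus place the method on an orbit that never converges. This contradiction proves (14).

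For the rest of this case, constants may depend on $\lambda$. We may assume $a\ge\kappa^{-1/4}$, since otherwise the theorem holds. For each power of two $N\in[\sqrt\kappa,\kappa/4]$, let
$$I_N=\{\theta\in[2\pi/N,4\pi/N):\ N\theta\in E_w\}.$$
These sets are disjoint and have length $\asymp1/N$.

Since $r\le1/N$, (3) gives $\Psi(1+1/N)\ge aN/2$. The Poisson kernel at $1+1/N$ is $\gtrsim N$ on $I_N$. Also, $|\Psi|^{-1/2}\le\sqrt2\operatorname{Re}\Psi^{-1/2}$, and the right side is harmonic. Hence
$$N\int_{I_N}|\Psi|^{-1/2}d\theta\lesssim(aN)^{-1/2}.$$
By Markov's inequality, $|\Psi|\gtrsim aN$ on half of $I_N$. For large $\kappa$, on that half we have $|S|\ge2$, and (14) gives
$$\operatorname{Re}S=|S|^2\operatorname{Re}(1/S)\gtrsim\epsilon a^2N .$$
Summing over $N$ and using the mean value property,
$$4\pi=\int_0^{2\pi}\operatorname{Re}\Psi(e^{\mathrm i\theta})\,d\theta\gtrsim\epsilon a^2\log\kappa .$$
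Thus $1/r\gtrsim\kappa(\log\kappa)^{1/4}$, which exceeds the claimed bound for large $\kappa$. □

**Remark 1.** Both lower bounds remain valid if $\overline P$ must have full column rank. In the quadratic instances, replace zero diagonal entries by small positive ones. The closed-loop transfer functions vary continuously, so the conclusions of Lemma 1 pass to the limit. In Case 2, a second diagonal entry $\omega'$ replaces $U$ by $1/(1/U+\mathrm i\omega')$. A small $\omega'\ne0$ changes only constants, and can be chosen so that $\omega\ne0$.

### D. Proof of Theorem 3

The next lemma bounds the *increments* of the centralized iteration with a gain that does not involve $\kappa$.

**Lemma 3.** *Let $\alpha\le\frac12$, $r\le\alpha/2$ and $0<\eta\le1$. Let $A$ be a causal real rational filter with $|A/\alpha-2|\le\frac43$ for $|\zeta|\ge\rho$. Suppose that $\phi=s/A$ satisfies*
$$\operatorname{Re}\phi+\max\Big\{\frac\mu8,\frac{(|\phi|-1)_+^2}4\Big\}\ge\Lambda:=\frac\mu{32}+\eta|s|\qquad\text{on }|\zeta|=\rho. \tag{15}$$
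*Take an instance in $\mathcal P_\kappa$, translated so that $\mathbf z^*=0$. The solution of $\mathbf z=-(A/s)(V(\mathbf z)+\mathbf e)$, started from rest, obeys*
$$\|\mathbf z\|_\rho\lesssim\kappa\|\mathbf e\|_\rho,\qquad\|\Delta\mathbf z\|_\rho\lesssim\eta^{-1}\|\mathbf e\|_\rho .$$

*Proof.* First assume $\|\mathbf z\|_\rho<\infty$. Let $\mathbf g^k=(\nabla G(\mathbf x^k),\nabla H(\mathbf y^k))$, which vanishes when $\mathbf z^k=0$. Put $\mathbf n=\tilde{\mathbf g}+\tilde{\mathbf e}$. On $|\zeta|=\rho$,
$$\phi\tilde{\mathbf x}+\overline P^\top\tilde{\mathbf y}+\mathbf n_x=0,\qquad\phi\tilde{\mathbf y}-\overline P\tilde{\mathbf x}+\mathbf n_y=0. \tag{16}$$
Thus $\|\mathbf n\|\ge(|\phi|-1)_+\|\tilde{\mathbf z}\|$. We also claim that
$$\mu\|\tilde{\mathbf z}\|^2\le\mu_x\|\tilde{\mathbf x}\|^2+4\mu\|\tilde{\mathbf y}\|^2+2\|\mathbf n\|^2 .$$
If $|\phi|^2\le\mu$, this follows from Assumption 2 and $\|\overline P\tilde{\mathbf x}\|^2\le2\mu\|\tilde{\mathbf y}\|^2+2\|\mathbf n\|^2$. Otherwise, pair the first equation in (16) with $\tilde{\mathbf x}$ and substitute the second. This gives $|\phi|\|\tilde{\mathbf x}\|^2\le|\phi|\|\tilde{\mathbf y}\|^2+\|\mathbf n\|\|\tilde{\mathbf z}\|$. Hence $\mu\|\tilde{\mathbf z}\|^2\le2\mu\|\tilde{\mathbf y}\|^2+\sqrt\mu\|\mathbf n\|\|\tilde{\mathbf z}\|$, and Young's inequality proves the claim.

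With $Q=\frac12(\|\tilde{\mathbf g}\|^2+\mu_x\|\tilde{\mathbf x}\|^2+\mu\|\tilde{\mathbf y}\|^2)$, these two bounds and (15) imply
$$\operatorname{Re}\phi\,\|\tilde{\mathbf z}\|^2+Q+\tfrac12\|\tilde{\mathbf e}\|^2\ge\Lambda\|\tilde{\mathbf z}\|^2. \tag{17}$$

Average the cocoercivity and strong convexity inequalities for $G$ and $H$. Apply the result to the pairs $(\mathbf z^k,0)$, or to the pairs $(\mathbf z^k,\mathbf z^{k-h})$, and sum with weights $\rho^{-2k}$. Parseval's identity on $\zeta=\rho e^{\mathrm i\theta}$ gives
$$\int\mathcal M\,\big(\operatorname{Re}\langle\tilde{\mathbf g},\tilde{\mathbf z}\rangle-Q\big)\,d\theta\ge0$$
for $\mathcal M=1$, for $\mathcal M=|1-\zeta^{-h}|^2$, and for nonnegative combinations of these. By (16),
$$\operatorname{Re}\langle\tilde{\mathbf g},\tilde{\mathbf z}\rangle=-\operatorname{Re}\phi\,\|\tilde{\mathbf z}\|^2-\operatorname{Re}\langle\tilde{\mathbf e},\tilde{\mathbf z}\rangle .$$
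Using (17), Young's inequality and $\Lambda\le3$, we obtain
$$\int\mathcal M\Lambda\|\tilde{\mathbf z}\|^2d\theta\le4\int\mathcal M\Lambda^{-1}\|\tilde{\mathbf e}\|^2d\theta. \tag{18}$$

The choice $\mathcal M=1$ gives the first bound. For the second, take
$$\mathcal M=r+\sum_hh^{-1}|1-\zeta^{-h}|^2,$$
summed over the powers of two $1\le h\le1/r$. Each summand is $\asymp hr^2+h^{-1}\sin^2(h\theta/2)$, so $\mathcal M\lesssim r+|\theta|$ for $|\theta|\le\pi$. If $|\theta|\ge r$, the largest $h\le\max(1,1/|\theta|)$ contributes $\gtrsim|\theta|$. Therefore $\mathcal M\asymp r+|\theta|\asymp|s|$. Now (18) and $\Lambda\ge\eta|s|$ give the second bound.

It remains to show that $\|\mathbf z\|_\rho$ is finite. For $t\in[0,1]$, the operators $V_t(\mathbf z)=(1-t)\mathbf z+tV(\mathbf z)$ satisfy Assumption 2, since $1-t+t^2\mu\ge\mu$. At $t=0$ the system is linear. A pole with $|\zeta|\ge\rho$ would satisfy $|\zeta|=|1-A|\le1-2\alpha/3<\rho$, so the gain is finite.

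If the gain is finite at $t$, it is at most $C\kappa$, and by causality this bound also holds on finite horizons. Since $V_t-V_{t'}$ is $3|t-t'|$-Lipschitz, the gain is finite whenever $|t-t'|\le1/(6C\kappa)$. Finitely many such steps reach $t=1$. □

*Step 1: The network.* Let $r=\alpha\mu/224$ and $\Gamma=4\lambda^{2\ell}/(1-\lambda)^2$. Assume for now that the filter satisfies Lemma 3 with
$$K_0\alpha\Gamma\le\eta\le1, \tag{19}$$
where $K_0$ is a large absolute constant. Translate so that $\mathbf z^*=0$. Truncate all weighted norms at time $k$, and average squared norms over nodes. Let $\bar{\mathbf z}$ be the node average, $\mathbf z_\perp=\mathbf z-\mathbf 1\bar{\mathbf z}$, and $B^2=B_0^2+\|\boldsymbol\nu\|_\rho^2$.

Tracking makes the node averages of $\mathbf q$ and $\widehat V$ equal. Hence $\bar{\mathbf z}$ solves the system of Lemma 3, started at time $-1$. Its input $\mathbf e$ is the sum of $\frac1n\sum_j(V_j(\mathbf z_j)-V_j(\bar{\mathbf z}))$, the average error, and the sequence with transform $-\zeta\bar{\mathbf z}^0/A$. Since each $V_j$ is $2$-Lipschitz,
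$$\|\mathbf e\|_\rho\lesssim\|\mathbf z_\perp\|_\rho+B/\alpha .$$

Put $W_\perp=W^\ell-W^\infty$. Apart from initial terms, $\mathbf z_\perp$ is the response of $-\zeta AW_\perp^2(\zeta-W_\perp)^{-2}$ to $\Delta\widehat V$. For large $\kappa$ we have $\rho\ge(1+\lambda)/2$, and this filter has gain $\lesssim\alpha\Gamma$. Therefore
$$\|\mathbf z_\perp\|_\rho\le C\alpha\Gamma\big(\|\Delta\bar{\mathbf z}\|_\rho+\|\mathbf z_\perp\|_\rho\big)+C(\lambda)B .$$
Lemma 3 and (19) now give $\|\mathbf z_\perp\|_\rho\le C(\lambda)B/\alpha$, and then $\|\mathbf z\|_\rho\le C(\lambda)B/r$. Keeping only the term at time $k$ proves rate $\rho$. Squaring and taking expectations proves (2).

*Step 2: The filter.* Let $\alpha\le10^{-4}$. For $m\ge1$,
$$A=\alpha\Big(2-\sum_lc_l\frac{p_l}{s+p_l}\Big)=\alpha\Big(1+\sum_lc_l\frac s{s+p_l}\Big).$$
Suppose that $p_m\ge4r$. For $|\zeta|\ge\rho$ we have $|s+p_l|\ge p_l-r\ge3p_l/4$, so $|A/\alpha-2|\le\frac43$.

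On $|\zeta|=\rho$, write $t=|s|$. Then $\operatorname{Re}s=-(1-\rho^2+t^2)/2\ge-r-t^2/2$, and
$$\tfrac12(t^2+p_l^2)\le|s+p_l|^2\le t^2+p_l^2 .$$
Substituting in $\phi=s\bar A/|A|^2$ gives
$$\alpha\operatorname{Re}\phi\ge\frac{\Sigma}{12}-7r-4t^2,\qquad\Sigma=\sum_lc_l\frac{p_lt^2}{t^2+p_l^2}.$$
For $m=0$, the same bounds hold with $\Sigma=0$.

If $t\ge7\alpha$, then $|\phi|\ge0.3\,t/\alpha\ge2$, and
$$\frac{(|\phi|-1)^2}4\ge\frac{t^2}{178\alpha^2}\ge\frac\mu{16}+\frac{4t^2}\alpha+t .$$
This proves (15) in that range. For $t\le7\alpha$, it suffices to have
$$\Sigma/12+\alpha\mu/16\ge4t^2+\alpha\eta t. \tag{20}$$

For $m=0$, (20) holds with $\alpha=10^{-4}\mu$ and $\eta=1$. For $m\ge1$, both (20) and $p_m\ge4r$ follow from
$$\alpha\eta\le\frac\delta{96m},\qquad\frac{\alpha\mu}{56}\le p_m\le\frac\mu{16\eta\delta}. \tag{21}$$
Indeed, $\Sigma\ge\frac14\min(t^2/p_1,p_1)$, which gives $\Sigma/24\ge4t^2$. The remaining term $\alpha\eta t$ is covered in three ranges:

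- If $p_1\le t\le7\alpha$, then $\Sigma/24\ge p_1/96\ge\alpha\eta t$.
- If $\delta p_m\le t\le p_1$, some $p_l$ is within a factor $1/\delta$ of $t$. Hence $\Sigma/24\ge\delta t/(96m)\ge\alpha\eta t$.
- If $t\le\delta p_m$, then $\alpha\eta t\le\alpha\mu/16$.

*Step 3: Parameters.* For $m=0$, the choice above satisfies (19) for large $\kappa$ and gives $1/r\lesssim\kappa^2$.

For (a) with $m\ge1$, take $\ell=1$, $\eta=K_0\Gamma\alpha$ and $\delta=96m\alpha\eta$. Choose $\alpha$ so that $16\eta\delta p_m=\mu$. The left side is a constant depending on $\lambda,m$ times $\alpha^{4m+1}$. Thus $\alpha$ has order $\kappa^{-1/(4m+1)}$, and all conditions hold for large $\kappa$.

For (b), take $\ell=1$ and $\alpha=(192K_0\Gamma\log\kappa)^{-1/2}$. For (c), take $\alpha=10^{-4}$ and the least $\ell$ with $192K_0\Gamma\alpha^2\log\kappa\le1$, so that
$$\ell=\big(\tfrac12+o(1)\big)\frac{\log\log\kappa}{\log(1/\lambda)}.$$
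In both cases, set $\delta=\frac12$ and $\eta=1/(192\alpha\log\kappa)$, and let $m$ be least with $p_m\le\mu/8$. For large $\kappa$ we have $p_m>\mu/32$, $m\le\log\kappa$, $\alpha\le10^{-4}$ and $\eta\le1$. So (19) and (21) hold. Since $1/r=224\kappa/\alpha$, the theorem follows. □

## VI. A Worked Example

The obstruction can be computed by hand for the optimistic tracking method of [8],
$$\mathbf z^{k+1}=W\big(\mathbf z^k-\alpha(\mathbf q^k+\widehat V^k-\widehat V^{k-1})\big).$$
Its correction term uses local gradients, so Theorem 1 does not cover it directly. Its transfer function is
$$T(\zeta,w)=\frac{\alpha ws}{\zeta-w}\Big(\frac w{\zeta-w}+\frac1\zeta\Big).$$

Fix any $\alpha\in(0,1]$. Use (6) on $W_4$ with $\tau_x=\tau_y=\frac12$ and $w=\mathrm i/3$. Both blocks then have $Z=1/T(\zeta,1)+\mu+U_w/4$. Since $w/(1-w)^2=(-9+12\mathrm i)/50$, at $\mu=0$ and $\zeta=e^{\mathrm i\theta}$ we get
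$$Z=-0.06\,\alpha\theta+\mathrm i\,(1/\alpha-0.045\,\alpha)\,\theta+O(\theta^2).$$

Fix a small $\theta_0>0$. For all small $\mu>0$, the real part of $Z$ equals $\mu$ at $\theta=0$ and is negative at $\theta_0$. It therefore vanishes in between. Choosing $\omega=\operatorname{Im}Z\in(0,\frac12]$ at that point gives $Z^2+\omega^2=0$, a pole on the unit circle.

Thus no fixed step-size in $(0,1]$ gives a rate, in the sense of Definition 1, for large $\kappa$, even though every local cost is strongly convex-strongly concave. The result of [8] is posed on undirected graphs. This example shows that its $\kappa$-independent step-size does not carry over to nonsymmetric doubly stochastic weights.

## VII. Conclusion

Replacing the step-sizes of **GT-SGDA** by linear filters improves its worst-case cost from $\kappa^2$ to $\kappa^{1+1/(4m+1)}$ with memory $m$, and to $\kappa\sqrt{\log\kappa}$ with unrestricted memory. Both orders are optimal. With additional gossip, the same algorithm uses order $\kappa\log\log\kappa/\log(1/\lambda)$ rounds per digit, which is optimal among the gossip methods of Section IV. We leave open whether time-varying or nonlinear methods can reach $O(\kappa)$ rounds when only the average cost is convex-concave and only $\lambda$ is known.

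## References

[1] M. I. Qureshi and U. A. Khan, "A distributed stochastic first-order method for strongly concave-convex saddle point problems," *IEEE Conference on Decision and Control*, 2023.

[2] M. I. Qureshi and U. A. Khan, "Distributed saddle point problems for strongly concave-convex functions," arXiv:2202.05812.

[3] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," *AISTATS*, 2019.

[4] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601.

[5] S. Mukherjee and M. Chakraborty, "A decentralized algorithm for large scale min-max problems," *IEEE Conference on Decision and Control*, 2020.

[6] L. Luo and H. Ye, "Decentralized stochastic variance reduced extragradient method," arXiv:2202.00509.

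[7] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, and A. Gasnikov, "Optimal algorithms for decentralized stochastic variational inequalities," arXiv:2202.02771.

[8] Y. Huang, J. Xu, J. Chen, and K. H. Johansson, "An optimistic gradient tracking method for distributed minimax optimization," arXiv:2508.21431.

[9] A. Beznosikov, V. Samokhin, and A. Gasnikov, "Distributed saddle-point problems: Lower bounds, near-optimal and robust algorithms," arXiv:2010.13112.

[10] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, 2016.

[11] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Transactions on Control of Network Systems*, 2020.

[12] G. Zhang, X. Bao, L. Lessard, and R. Grosse, "A unified analysis of first-order methods for smooth games via integral quadratic constraints," arXiv:2009.11359.

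[13] O. Gannot, "A frequency-domain analysis of inexact gradient methods," arXiv:1912.13494.

[14] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643.

[15] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[17] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[18] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, 1968.

[19] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, 1997.

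[20] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Transactions on Circuits and Systems I*, 2000.
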